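\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\w{{\mathbf w}}
\def\ba{{\mathbf a}}
\def\bxi{{\bm\xi}}
\def\R{{\mathbb R}}
\def\cO{{\mathcal O}}
\def\Rb{{\bar R}}

\title{Convex Simple Bilevel Optimization without a Radius Bound:\\
The Optimal Complexity Is $\Theta(\epsilon^{-3/4})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

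\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function over the minimizers of another convex function. Bisection methods solve this problem at nearly the accelerated single-level rate $k^{-2}$. Unlike the accelerated gradient method, however, they must be told the radius that appears in their error bound. We determine what can be achieved without this information. We give a method for composite problems that needs no radius. On smooth problems it reaches relative accuracies $\epsilon_f$ at the upper level and $\epsilon_g$ at the lower level within $\cO(\epsilon_f^{-1/4}\epsilon_g^{-1/2}+\epsilon_f^{-1/2})$ operations. We prove a lower bound for all randomized methods that matches this up to an absolute constant. The optimal common rate for the two levels is therefore $k^{-4/3}$. Thus radius-free bilevel optimization is polynomially harder than single-level optimization, yet it can be done polynomially faster than by iterative regularization with preset parameters, which we show cannot beat $k^{-1}$. We also obtain tight bounds for a smaller notion of radius, for higher powers of the radius, and under a slope bound on the value function.
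\end{abstract}

\section{INTRODUCTION}
We consider the convex simple bilevel problem
\begin{equation}\label{P}
\min_{\x\in\R^n}\ f(\x):=f_1(\x)+f_2(\x)\qquad
{\rm s.t.}\qquad \x\in\argmin_{\z\in\R^n}\ g(\z):=g_1(\z)+g_2(\z).
\end{equation}
All four components are convex. The gradients of $f_1$ and $g_1$ are Lipschitz continuous with constants $L_{f_1}$ and $L_{g_1}$, while $f_2$ and $g_2$ may be nonsmooth. We call an instance \emph{smooth} if $f_2=g_2=0$. We write $p^*$ for the optimal value of (\ref{P}), $f^*$ and $g^*$ for the infima of $f$ and $g$ on $\R^n$, and $\x_0$ for the starting point.

A central question about (\ref{P}) is whether it is any harder than single-level optimization. \citet{wang2024} gave strong evidence that it is not. They search for $p^*$ by bisection on the level $c$ in
\begin{equation}\label{Pc}
\bar g(c):=\inf\{g(\x):\ f(\x)\le c\},
\end{equation}
and solve each subproblem by an Accelerated Proximal Gradient (APG) method. Up to a logarithm, the total cost equals that of one unconstrained minimization. If the APG calls start at $\x_0$, the constant hidden in this cost is the \emph{path radius}
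\begin{equation}\label{radius}
\Rb:=\sup\{\dist(\x_0,X_c):\ \bar g(c)<\infty\},
\end{equation}
where $X_c$ is the solution set of (\ref{Pc}). It is natural to measure errors in units of this constant. We call $\hat\x$ \emph{relatively $(\epsilon_f,\epsilon_g)$-optimal} if
\begin{equation}\label{goal}
f(\hat\x)-p^*\le\epsilon_fL_{f_1}\Rb^2
\qquad\text{and}\qquad
g(\hat\x)-g^*\le\epsilon_gL_{g_1}\Rb^2 .
\end{equation}
On smooth instances, bisection finds such a point in $\tilde\cO(\epsilon_f^{-1/2}+\epsilon_g^{-1/2})$ operations.

One difference from the single-level case remains. After $\cO(\epsilon^{-1/2})$ steps, APG has error at most $\epsilon LR^2$, where $R$ is the distance to a solution, and it achieves this \emph{without knowing $R$}. Bisection compares computed values with a threshold, and to obtain (\ref{goal}) that threshold must be of order $\epsilon_gL_{g_1}\Rb^2$. If absolute tolerances are prescribed instead, $\Rb$ is needed to decide when the APG calls can stop. On an unbounded domain this number is rarely available.

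We call a method \emph{radius-free} if it receives only $\x_0$, the two Lipschitz constants, its accuracy parameters, and oracle access to the objectives. To our knowledge, the best radius-free complexity for (\ref{goal}) with $\epsilon_f=\epsilon_g=\epsilon$ is the $\cO(\epsilon^{-1})$ of Tikhonov regularization, and the only known lower bound is the single-level $\Omega(\epsilon^{-1/2})$. We show that neither is tight.

\subsection{Our Approach}
Let $\x^*$ be the solution of (\ref{P}) nearest to $\x_0$, and let $R=\|\x^*-\x_0\|$. If $\bxi$ is a subgradient of $g+\lambda f$ at $\z$, then
\[
g(\z)+\lambda f(\z)\le g^*+\lambda p^*+\|\bxi\|\,\|\z-\x_0\|+\|\bxi\|\,R .
\]
The unknown distance enters linearly, with a coefficient that we can observe. We split $\|\bxi\|R$ into a multiple of $R^2$, which the upper level can absorb, and a computable remainder. We pay for the remainder by deliberately leaving a comparable amount of slack at the lower level. A point with the right slack is found by interpolating between approximate minimizers for $\lambda$ and $2\lambda$. The costs for different $\lambda$ form geometric series, so trying all dyadic values loses no logarithm.

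Our contributions are as follows; see also Table~\ref{table}.
\begin{itemize}
\item We prove that the radius-free complexity of (\ref{goal}) on smooth instances is
\[
\Theta\big(\epsilon_f^{-1/4}\epsilon_g^{-1/2}+\epsilon_f^{-1/2}\big)
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The algorithm is deterministic and also handles composite problems. The lower bound holds for randomized methods, and its first term persists when $f$ and $g^*$ are known.
\item We explain the $\epsilon^{-1}$ complexity of regularization. It cannot be improved by any method with preset coefficients (Proposition~\ref{prop:fixed}). It cannot be improved by any radius-free method if $\Rb$ is replaced by the distance to the two endpoints of the path (Theorem~\ref{thm:end}).
\item If the upper-level error may grow like the $\nu$-th power of the radius, the optimal complexity is of order $\epsilon^{-1/2-1/(2\nu)}$ (Theorem~\ref{thm:power}). A radius-free rate of $\tilde\cO(k^{-2})$ at both levels forces constants that are superpolynomial in the radius (Corollary~\ref{cor:log}).
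\item Under a bound $\Lambda$ on the slope of the value function, as assumed in Section 4.2 of \citet{wang2024}, the optimal complexity is of order $\Lambda^{1/4}\epsilon^{-1/2}$ (Theorem~\ref{thm:slope}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Complexity on smooth instances for relative accuracy $\epsilon$ at both levels. The endpoint radius $R_e\le\Rb$ is defined in Section~\ref{sec:end}.}\label{table}
\begin{tabular}{lccc}
\hline
Method & Radius-free & Unit of length & Complexity\\
\hline
Bisec-BiO \citep{wang2024} & no & $\Rb$ & $\tilde\cO(\epsilon^{-1/2})$\\
FC-BiO \citep{zhang2024} & no & supplied bound & $\tilde\cO(\epsilon^{-1/2})$\\
Regularized APG \citep{samadi2024} & yes & $R_e$ & $\cO(\epsilon^{-1})$\\
\hline
Any method (Theorem~\ref{thm:end}) & yes & $R_e$ & $\Omega(\epsilon^{-1})$\\
Preset coefficients (Proposition~\ref{prop:fixed}) & yes & $\Rb$ & $\Omega(\epsilon^{-1})$\\
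\textbf{Our method} (Theorem~\ref{thm:upper}) & yes & $\Rb$ & $\cO(\epsilon^{-3/4})$\\
\textbf{Any method} (Theorem~\ref{thm:lower}) & yes & $\Rb$ & $\Omega(\epsilon^{-3/4})$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
One line of work takes first-order steps on $g+\lambda f$ with a small or vanishing weight $\lambda$ \citep{cabot2005,solodov2007,kaushik2021}. Accelerated versions are due to \citet{samadi2024}, \citet{merchav2024} and \citet{bot2025}. These need no radius. Without growth conditions, however, a better rate at one level comes with a worse rate at the other, and the common rate is at best $k^{-1}$.

A second line reaches the single-level rate up to logarithms. Following \citet{wang2024}, \citet{zhang2024} removed the projection onto sublevel sets of $f$ for smooth problems, and \citet{jiang2024} did so for composite problems. \citet{zhang2024} assume a compact domain or a known bound on $R$, and they remark that \citet{wang2024} may need a similar assumption. They also show that zero-respecting methods cannot control $|f(\hat\x)-p^*|$, which is why (\ref{goal}) is one-sided. For function-constrained problems, \citet{deng2024} obtain parameter-free accelerated methods when the optimal value is known or the domain is bounded. None of these works shows that information about the radius is necessary.

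Our tools have several sources. Small subgradients can be computed at the optimal rate \citep{nesterov2012,lee2021}. We use the accumulative regularization of \citet{lan2023}, which builds on \citet{allenzhu2018}. Averaging two Lagrangian solutions is a standard device in Lagrangian relaxation; see, e.g., \citet{jain2001}. Our hard functions start from the smoothed maximum of \citet{nemirovski1983} and \citet{guzman2015}, randomized in the manner of \citet{diakonikolas2020}. Comparing an easy instance with an indistinguishable instance of another scale is classical in adaptive estimation \citep{lepski1990}, and \citet{carmon2024} study the price of an unknown radius in single-level stochastic optimization. In our setting the price is polynomial even though the oracle is exact.

\section{PRELIMINARIES}
After a translation, and after dividing $f$ by $L_{f_1}$ and $g$ by $L_{g_1}$, we may assume
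\[
\x_0=\mathbf 0,\qquad L_{f_1}=L_{g_1}=1 .
\]
This changes neither $\Rb$ nor the criterion (\ref{goal}), and we use it from now on. The Lipschitz constants need only be upper bounds. All constants hidden in $\cO$, $\Omega$ and $\Theta$ are absolute.

Our subproblems have the form $\min\varphi$, where $\varphi=\varphi_1+\varphi_2$. Here $\varphi_1$ is convex with an $L$-Lipschitz gradient, and $\varphi_2$ is proper, lower semicontinuous and convex. An \emph{operation} is one evaluation of a function value, a gradient or a proximal mapping.

\begin{definition}
${\rm APG}(\varphi,\y,N)$ denotes the $N$-th iterate of FISTA \citep{beck2009} on $\varphi$, started at $\y$ with step size $1/L$.
\end{definition}
For every $\x\in\dom\varphi$, optimal or not, we have (see Appendix~\ref{app:apg})
\begin{equation}\label{fista}
\varphi({\rm APG}(\varphi,\y,N))-\varphi(\x)\le 2L\|\y-\x\|^2/N^2 .
\end{equation}
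The next lemma is a composite version of the scheme of \citet{lan2023}. We prove it in Appendix~\ref{app:apg}, because we also need its bound on $\|\z\|$.

\begin{lemma}\label{lem:sg}
For $0<\sigma\le L$ there is a procedure ${\rm SG}(\varphi,\sigma)$ that uses $\cO(\sqrt{L/\sigma})$ operations and returns $\z$ and $\bxi\in\partial\varphi(\z)$. If $\varphi$ has a minimizer of norm at most $D$, then $\|\bxi\|\le3\sigma D$ and $\|\z\|\le3D$. The procedure does not use $D$.
\end{lemma}

\subsection{Assumptions}
\begin{assumption}\label{as1}
\begin{itemize}
\item[(i)] $f_1$ and $g_1$ are convex and differentiable on $\R^n$, with $1$-Lipschitz gradients.
\item[(ii)] $f_2$ and $g_2$ are proper, lower semicontinuous and convex, and $\prox_{t(g_2+\lambda f_2)}$ can be evaluated for all $t,\lambda>0$.
\item[(iii)] Problem (\ref{P}) has a solution, and $p^*$, $f^*$ and $\Rb$ are finite.
\end{itemize}
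\end{assumption}
Part (ii) is the usual oracle of regularization methods. It holds trivially for smooth instances. We write $\Delta:=p^*-f^*$.

\begin{remark}\label{rem:dom}
Say that $\z'$ \emph{dominates} $\z$ if $f(\z')\le f(\z)$ and $g(\z')\le g(\z)$. Then $\Rb$ is the radius of the smallest closed ball around $\mathbf 0$ in which every $\z\in\dom f\cap\dom g$ has a dominating point. Indeed, every point of $X_{f(\z)}$ dominates $\z$. Conversely, a ball with this property meets every $X_c$ in (\ref{radius}), by compactness and lower semicontinuity.

It follows that $R\le\Rb$, and that $g+\lambda f$ has a minimizer of norm at most $\Rb$ for each $\lambda>0$. On a smooth instance $f$ also has such a minimizer, so $\Delta\le\frac12(2\Rb)^2=2\Rb^2$.
\end{remark}

\section{MAIN ALGORITHM AND CONVERGENCE ANALYSIS}
\subsection{Interpolation Method}
Fix $\epsilon_f,\beta\in(0,1]$ and $0<\lambda_0\le\beta/\epsilon_f$. The parameter $\beta$ will control the lower-level error. Put $\lambda_i=2^i\lambda_0$ and $h_i=g+\lambda_if$. The smooth part of $h_i$ has a $(1+\lambda_i)$-Lipschitz gradient. Let $m\ge1$ be the first index with $\epsilon_f\lambda_m>\beta$.

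For $i<m$ we compute
\begin{equation}\label{sigma}
(\z_i,\bxi_i)={\rm SG}(h_i,\sigma_i),\qquad
\sigma_i=\sqrt{\beta\epsilon_f\lambda_i},\qquad
d_i=\|\bxi_i\|\,\|\z_i\|+\frac{\|\bxi_i\|^2}{\epsilon_f\lambda_i}.
\end{equation}
Note that $\sigma_i\le\beta\le1$. For the last weight we compute
\begin{equation}\label{top}
\z_m={\rm APG}\Big(h_m,\mathbf 0,\Big\lceil\sqrt{2(1+\lambda_m)/(\epsilon_f\lambda_m)}\,\Big\rceil\Big),\qquad d_m=0 .
\end{equation}
With $E=\epsilon_fR^2$, these points satisfy
\begin{equation}\label{cert}
g(\z_i)+\lambda_if(\z_i)\le g^*+\lambda_i(p^*+E)+d_i,\qquad i=0,\dots,m .
\end{equation}
For $i=m$, this is (\ref{fista}) with $\x=\x^*$. For $i<m$, it follows from $h_i(\z_i)\le h_i(\x^*)+\|\bxi_i\|(\|\z_i\|+R)$ and $\|\bxi_i\|R\le\epsilon_f\lambda_iR^2+\|\bxi_i\|^2/(\epsilon_f\lambda_i)$. The number $E$ is unknown, but every $d_i$ is known.

Now set
\begin{equation}\label{slack}
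d=\max_id_i,\qquad \tilde g=\min_ig(\z_i),\qquad t_i=g(\z_i)-\tilde g\ge0 .
\end{equation}
Since $\tilde g\ge g^*$, inequality (\ref{cert}) gives
\begin{equation}\label{each}
f(\z_i)\le p^*+E+(d_i-t_i)/\lambda_i .
\end{equation}
So a point with enough lower-level slack $t_i$ is accurate at the upper level. It may happen that every $t_i$ is either too small or far too large, and this is why we interpolate.

Let $j$ be the largest index with $t_j\le2d$. It exists because some $t_i$ is zero. If $j=m$, we return $\hat\x=\z_m$, and (\ref{each}) gives $f(\hat\x)\le p^*+E$. Otherwise we return
\begin{equation}\label{interp}
\hat\x=(1-\vartheta)\z_j+\vartheta\z_{j+1},\qquad \vartheta=\frac{2d-t_j}{t_{j+1}-t_j}\in[0,1).
\end{equation}
In this case convexity, (\ref{each}) and $\lambda_{j+1}=2\lambda_j$ give
\begin{align*}
\lambda_{j+1}\big(f(\hat\x)-p^*-E\big)
&\le2(1-\vartheta)(d-t_j)+\vartheta(d-t_{j+1})\\
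&\le2d-\big[(1-\vartheta)t_j+\vartheta t_{j+1}\big]=0 .
\end{align*}
In both cases $g(\hat\x)\le\tilde g+2d$. We have proved the following.

\begin{lemma}\label{lem:interp}
If (\ref{cert}) holds for some $E$, with all $d_i\ge0$ and $d_m=0$, then $f(\hat\x)\le p^*+E$ and $g(\hat\x)\le g(\z_0)+2d$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Radius-Free method for simple Bilevel Optimization (RF-BiO)}\label{alg}
\begin{algorithmic}[1]
\Require oracles for $f$ and $g$; $\epsilon_f,\beta\in(0,1]$; $\lambda_0\in(0,\beta/\epsilon_f]$
\State Let $\lambda_i=2^i\lambda_0$, and let $m$ be the first index with $\epsilon_f\lambda_m>\beta$.
\State Compute $\z_i$ and $d_i$ by (\ref{sigma}) for $i<m$, and by (\ref{top}) for $i=m$.
\State Compute $d$ and $t_0,\dots,t_m$ by (\ref{slack}), and let $j=\max\{i:t_i\le2d\}$.
\State If $j=m$, return $\hat\x=\z_m$. Otherwise return the point $\hat\x$ in (\ref{interp}).
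\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis under Assumption \ref{as1}}
\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as1}, Algorithm~\ref{alg} with $\lambda_0=\beta$ uses $\cO(\epsilon_f^{-1/4}\beta^{-1/2}+\epsilon_f^{-1/2})$ operations, and its output satisfies
\[
f(\hat\x)-p^*\le\epsilon_fR^2,\qquad g(\hat\x)-g^*\le\beta\,(48\Rb^2+\Delta).
\]
In particular, on a smooth instance the choice $\beta=\epsilon_g/50$ gives a relatively $(\epsilon_f,\epsilon_g)$-optimal point within $\cO(\epsilon_f^{-1/4}\epsilon_g^{-1/2}+\epsilon_f^{-1/2})$ operations.
\end{theorem}

Doubling the budget removes the accuracy parameters as well.

\begin{corollary}\label{cor:any}
For each $a\in[0,2]$ there is a radius-free method, with no prescribed accuracy or horizon, whose output $\hat\x_k$ after $k$ operations satisfies, under Assumption~\ref{as1},
\[
f(\hat\x_k)-p^*\le\cO\big(R^2k^{-a}\big),\qquad
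g(\hat\x_k)-g^*\le\cO\big((\Rb^2+\Delta)\,k^{-(2-a/2)}\big)
\]
for all $k$ larger than an absolute constant. For $a=4/3$, both rates are $k^{-4/3}$.
\end{corollary}

For comparison, regularization pairs the upper-level rate $k^{-a}$ with the lower-level rate $k^{-(2-a)}$. Our method halves the loss in the exponent.

\subsection{Matching Lower Bound}
In the lower bounds, a \emph{query} returns the value and the gradient of an objective at any chosen point of $\R^n$. Methods may be randomized and may perform arbitrary computations between queries. A method \emph{achieves} a guarantee on a class of instances if it meets that guarantee with probability at least $2/3$ on each instance of the class, in every dimension.

\begin{theorem}\label{thm:lower}
Let $0<\epsilon_f,\epsilon_g\le10^{-5}$. A radius-free method that achieves (\ref{goal}) on smooth instances needs $\Omega(\epsilon_f^{-1/4}\epsilon_g^{-1/2}+\epsilon_f^{-1/2})$ queries in the worst case.
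\end{theorem}

The first term comes from a conflict between lower-level accuracy on near instances and upper-level accuracy on far ones. The following proposition quantifies this conflict, and it also gives the lower bounds of Section~\ref{sec:other}.

\begin{proposition}\label{prop:pair}
Let $1\le r\le\rho$, $0<\theta\le1$ and $0<\eta\le5\cdot10^{-5}$. Consider smooth instances with $g^*=0$ and $f(\x)=\frac\theta2(s-1)^2$, where $s$ is the first coordinate of $\x$. Suppose that a method makes at most $k$ queries to $g$ and achieves
\begin{itemize}
\item[(a)] $g(\hat\x)\le\eta$ on those instances with $R\le1$ and $\Rb\le2r$;
\item[(b)] $f(\hat\x)\le\theta/8$ on those instances with $p^*=0$ and $\Rb\le13\rho$.
\end{itemize}
Then $k^2\ge r\rho/(1792\,\eta)$.
\end{proposition}

The product $r\rho$ arises as follows. When a function has a minimizer at distance $r$, $k$ queries can leave a slope of order $r/k^2$ unresolved. Over a distance $\rho$, this slope can cancel a lower-level gap of order $r\rho/k^2$. The method must be prepared for that, so it has to leave this much slack. Since $f$ is fixed in Proposition~\ref{prop:pair}, projections onto its sublevel sets are free. The proposition therefore covers the oracle of \citet{wang2024}.

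The only data-dependent choice in Algorithm~\ref{alg} is the final interpolation, and some such choice is necessary. We say that a method has \emph{preset coefficients} if
\[
\x_t=-\sum_{i<t}\big(a_{t,i}\nabla g(\x_i)+b_{t,i}\nabla f(\x_i)\big)\quad(1\le t\le k),\qquad\hat\x=\x_k,
\]
where the scalars $a_{t,i},b_{t,i}$ depend on neither the instance nor the dimension. This includes regularized gradient methods with any predetermined step sizes, weights, momentum and averaging.

\begin{proposition}\label{prop:fixed}
Let $0<\epsilon_f,\epsilon_g\le10^{-5}$. A method with preset coefficients that achieves (\ref{goal}) on smooth instances has $k=\Omega((\epsilon_f\epsilon_g)^{-1/2})$.
\end{proposition}

\section{CONVERGENCE ANALYSIS UNDER OTHER CRITERIA AND ASSUMPTIONS}\label{sec:other}
In this section all instances are smooth, and $0<\epsilon_f,\epsilon_g\le10^{-5}$. The \emph{radius-free complexity} of a guarantee is the least worst-case number of queries with which a radius-free method achieves it.

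\subsection{Errors Measured by the Endpoint Radius}\label{sec:end}
One may ask for a bound that involves only the two ends of the path, that is, the radius $R_e:=\max\{R,\dist(\mathbf 0,\argmin f)\}\le\Rb$. For this criterion, plain regularization is optimal.

\begin{theorem}\label{thm:end}
The radius-free complexity of $f(\hat\x)-p^*\le\epsilon_fR_e^2$, $g(\hat\x)-g^*\le\epsilon_gR_e^2$ is $\Theta((\epsilon_f\epsilon_g)^{-1/2})$.
\end{theorem}

The upper bound is the known analysis of regularized APG \citep{samadi2024}; the lower bound is new. One need not choose between that method and Algorithm~\ref{alg}. Both guarantee $f(\hat\x)-p^*\le\epsilon_fR^2$, so one can run both and keep the output with the smaller value of $g$.

\subsection{Errors Growing with a Higher Power of the Radius}
Suppose that the user has a guess for the radius, which we take as the unit of length. The user may accept a larger error when the guess is too small in exchange for a better rate. Put $\hat R=\max\{1,\Rb\}$.

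\begin{theorem}\label{thm:power}
Let $\nu\ge2$. The radius-free complexity of $f(\hat\x)-p^*\le\epsilon_f\hat R^\nu$, $g(\hat\x)-g^*\le\epsilon_g\hat R^2$ is
\[
\cO\big(\nu\,\epsilon_f^{-1/(2\nu)}\epsilon_g^{-1/2}+\epsilon_f^{-1/2}\big).
\]
If $\epsilon_f\le13^{-\nu}/8$, it is also $\Omega(\epsilon_f^{-1/(2\nu)}\epsilon_g^{-1/2}+\epsilon_f^{-1/2})$.
\end{theorem}

When the guess is valid, we have $\hat R=1$ and may take $\nu=\log(1/\epsilon_f)$. The cost is then $\cO(\epsilon_g^{-1/2}\log(1/\epsilon_f)+\epsilon_f^{-1/2})$, the bound of \citet{wang2024}. The next corollary shows how much that bound relies on the guess.

\begin{corollary}\label{cor:log}
\begin{itemize}
\item[(i)] Let $1\le\omega\le5\cdot10^{-5}k^2$. If a method with $k$ queries achieves $g(\hat\x)-g^*\le\omega/k^2$ whenever $\Rb\le2$, then it does not achieve $f(\hat\x)-p^*\le1/8$ on the instances with $\Rb\le24000\,\omega$.
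\item[(ii)] No radius-free method both achieves the absolute tolerances $f(\hat\x)-p^*\le1/8$, $g(\hat\x)-g^*\le10^{-5}$ on all instances and halts after a bounded number of queries on those with $\Rb\le2$. This remains true if $g^*=0$ is known.
\end{itemize}
\end{corollary}

Consider a radius-free method whose error bounds have constants depending monotonically on $\Rb$. By (i), if its lower-level rate is $k^{-2}\log^jk$ with $j>0$, then the constant in any upper-level rate $k^{-a}$ with $a>0$ grows exponentially in $\Rb^{1/j}$. If its lower-level rate is exactly $k^{-2}$, it has no vanishing upper-level bound at all. \citet{wang2024} asked whether their logarithm can be eliminated. For radius-free rates of this kind the answer is no.

\begin{remark}
These results do not exclude a method that is tuned to one fixed pair of absolute tolerances and never halts. Running FC-BiO on balls of doubling radius meets such tolerances at near-optimal cost, but it cannot tell when it has done so. Also, our hard instances use an upper-level objective that is flat in many directions, as a validation loss or a seminorm can be. If $f$ has known bounded sublevel sets, these supply information about the radius.
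\end{remark}

\subsection{An Additional Assumption on the Value Function}
Let $v(t)=\inf\{f(\x):g(\x)\le g^*+t\}$ for $t\ge0$. The following is Assumption 4 of \citet{wang2024}, imposed at the target accuracy.

\begin{assumption}\label{as2}
A number $\Lambda$ is known such that $v(0)-v(\tau)\le\Lambda\tau$ for $\tau=\epsilon_g\Rb^2$.
\end{assumption}

Since $\Delta\le2\Rb^2$, this always holds with $\Lambda=2/\epsilon_g$. It also holds if $\Lambda$ bounds a Lagrange multiplier of the constraint $g(\x)\le g^*$.

\begin{theorem}\label{thm:slope}
Let $2704\,\epsilon_f\le\Lambda\epsilon_g\le2$. On instances satisfying Assumption~\ref{as2}, the radius-free complexity of (\ref{goal}) is
$\Theta\big(\Lambda^{1/4}(\epsilon_f\epsilon_g)^{-1/4}+\epsilon_f^{-1/2}\big)$.
\end{theorem}

By comparison, the bound that (\ref{fista}) gives for a single weight $\lambda$ of order $1/\Lambda$ grows like $\Lambda^{1/2}$.

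\section{CONCLUSION}
We have determined the radius-free complexity of smooth convex simple bilevel optimization up to absolute constants. With errors measured by the path radius, which is the constant in the analysis of bisection, the optimal common rate is $k^{-4/3}$. With errors measured by the endpoint radius it is $k^{-1}$, and with a known radius it is $k^{-2}$ up to logarithms. Our algorithm uses the Lipschitz constants of the gradients and exact oracles. We leave open the corresponding questions for unknown smoothness and for stochastic oracles.

\appendix

\section{THE SUBROUTINES AND THEIR CONVERGENCE RESULTS}\label{app:apg}
Let $T(\y)=\prox_{\varphi_2/L}(\y-\nabla\varphi_1(\y)/L)$. The maps $I-\nabla\varphi_1/L$ and $T$ are nonexpansive, and $T$ fixes the minimizers of $\varphi$.

FISTA starts from $\x_0=\y_1=\y$ and $\tau_1=1$, and iterates
\[
\x_k=T(\y_k),\qquad \tau_{k+1}=\tfrac12\Big(1+\sqrt{1+4\tau_k^2}\Big),\qquad
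\y_{k+1}=\x_k+\tfrac{\tau_k-1}{\tau_{k+1}}(\x_k-\x_{k-1}).
\]
By Lemma 2.3 of \citet{beck2009}, $\varphi(\x_k)\le\varphi(\w)+\frac L2\|\w-\y_k\|^2-\frac L2\|\w-\x_k\|^2$ for all $\w$. Take $\w=(1-1/\tau_k)\x_{k-1}+\x/\tau_k$, and use convexity and $\tau_k^2-\tau_k=\tau_{k-1}^2$. This shows that
\[
\tau_k^2\big(\varphi(\x_k)-\varphi(\x)\big)+\tfrac L2\|\tau_k\x_k-(\tau_k-1)\x_{k-1}-\x\|^2
\]
is nonincreasing in $k$ and is at most $\frac L2\|\y-\x\|^2$ for $k=1$. Since $\tau_k\ge k/2$, we obtain (\ref{fista}) for every $\x\in\dom\varphi$.

\begin{proof}[Proof of Lemma \ref{lem:sg}]
Let $\mu_s=4^{s-1}\sigma$, and let $S\ge1$ be the first index with $\mu_S\ge L$. Starting from $\Phi_0=\varphi$ and $\y_0=\mathbf 0$, compute for $s=1,\dots,S$
\[
\Phi_s=\Phi_{s-1}+\tfrac{\mu_s}2\|\cdot-\y_{s-1}\|^2,\qquad
\y_s={\rm APG}\big(\Phi_s,\y_{s-1},\lceil16\sqrt{L/\mu_s}\,\rceil\big).
\]
The quadratic terms are placed in the nonsmooth part, whose proximal mapping reduces to that of a multiple of $\varphi_2$. Return
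\[
\z=T(\y_S),\qquad \bxi=L(\y_S-\z)-\nabla\varphi_1(\y_S)+\nabla\varphi_1(\z)\in\partial\varphi(\z).
\]
The APG calls take at most $32\sqrt{L/\sigma}+S=\cO(\sqrt{L/\sigma})$ iterations in total.

Let $\w_0$ be a minimizer of $\varphi$ with $\|\w_0\|\le D$. Let $\w_s$ minimize $\Phi_s$ for $s\geq1$, and put $\delta_s=\|\y_s-\w_s\|$. The firmly nonexpansive map $\prox_{\Phi_{s-1}/\mu_s}$ sends $\y_{s-1}$ to $\w_s$ and fixes $\w_{s-1}$. Hence
\begin{equation}\label{firm}
\|\w_s-\w_{s-1}\|\le\delta_{s-1},\qquad\|\w_s-\y_{s-1}\|\le\delta_{s-1}.
\end{equation}
Strong convexity and (\ref{fista}) give $\frac{\mu_s}2\delta_s^2\le\Phi_s(\y_s)-\Phi_s(\w_s)\le\mu_s\delta_{s-1}^2/128$. Therefore $\delta_s\le8^{-s}D$.

The vector $\bm\zeta=\sum_{s=1}^S\mu_s(\y_{s-1}-\w_S)$ belongs to $\partial\varphi(\w_S)$. By (\ref{firm}),
\[
\|\y_{s-1}-\w_S\|\le\sum_{t=s}^S\delta_{t-1}\le\tfrac87\,8^{1-s}D,
\qquad\text{so}\qquad\|\bm\zeta\|\le\tfrac{16}7\sigma D .
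\]
Since $\w_S=\prox_{\varphi_2/L}(\w_S-\nabla\varphi_1(\w_S)/L+\bm\zeta/L)$, we have $\|\w_S-T(\w_S)\|\le\|\bm\zeta\|/L$. Also $L\delta_S\le\mu_S8^{-S}D\le\sigma D/8$. Nonexpansiveness now gives
\[
\|\bxi\|\le L\|\y_S-T(\y_S)\|\le2L\delta_S+\|\bm\zeta\|\le3\sigma D .
\]
Finally, $\|\z-\w_0\|\le\|\y_S-\w_0\|\le\sum_{s=0}^S\delta_s\le\frac87D$, so $\|\z\|\le3D$.
\end{proof}

\section{CONSTRUCTION OF THE HARD FUNCTIONS}
We call a function $L$-smooth if its gradient is $L$-Lipschitz.

\begin{lemma}\label{lem:chain}
Let $k\ge1$ be an integer and let $r,u>0$. There is a random pair $(H_0,H_1)$ of convex $1$-smooth functions, taking finitely many values and defined on a Euclidean space that depends only on $(k,r,u)$, with the following properties.
\begin{itemize}
\item[(i)] $\min H_0=0$ is attained at a point of norm $r$, and $H_0(\mathbf 0)\le r^2/(8k^2)$.
\item[(ii)] $\min H_1=-u$ is attained at a point of norm $r+8uk^2/r$.
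\item[(iii)] Any deterministic procedure that makes at most $k$ adaptive queries receives identical answers from $H_0$ and $H_1$ with probability at least $0.99$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
\gamma=\frac r{4k^{3/2}},\qquad b_0=0,\qquad b_1=\frac{2u}\gamma,\qquad
B=2(r+\sqrt k\,b_1)+b_1,\qquad B'=B+(4k+1)\gamma .
\]
Fix an integer $N\ge100kB'^2/\gamma^2$, and split the coordinates of $\R^{kN}$ into $k$ blocks of size $N$. Independently for each $j$, let $\ba_j$ be a uniformly random coordinate vector from block $j$. For $1\le t\le k$ and $i\in\{0,1\}$, define
\[
W^{t}(\y)=\max\Big\{2\|\y\|-B,\ \max_{j\le t}\big[\langle\ba_j,\y\rangle+4\gamma(k+1-j)\big]\Big\},
\qquad W_i=\max\{W^{k},-b_i\}.
\]
For a convex $2$-Lipschitz function $W$, let $\mathcal MW(\y)=\min_{\w}\{\frac\gamma2W(\w)+\frac12\|\w-\y\|^2\}$. This Moreau envelope is convex and $1$-smooth. It lies below $\frac\gamma2W$ and has the same minimum value and minimizers. The minimizing $\w$ is within distance $\gamma$ of $\y$, and the gradient at $\y$ is $\y-\w$. So the value and the gradient of $\mathcal MW$ at $\y$ depend only on the restriction of $W$ to the closed ball $\mathbb B(\y,\gamma)$. We set $H_i=\mathcal MW_i$.

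The point $-(b_i+4\gamma k)\sum_j\ba_j$ has norm $r+\sqrt k\,b_i$, and $W^k\le-b_i$ there. It therefore minimizes $H_i$, with value $-\gamma b_i/2$. Moreover $\sqrt k\,b_1=8uk^2/r$, and $H_0(\mathbf 0)\le\frac\gamma2\cdot4\gamma k=r^2/(8k^2)$. This proves (i) and (ii).

For (iii), call $\y$ \emph{$t$-good} if $\|\y\|\ge B'$, or if $|\langle\ba_j,\y\rangle|\le\gamma$ for all $j\ge t$. We claim that then $W_0=W_1=W^t$ on $\mathbb B(\y,\gamma)$. Let $\w$ lie in this ball. In the first case, $2\|\w\|-B\ge\|\w\|+4\gamma k$, which is positive and at least as large as every affine piece. In the second case, $|\langle\ba_j,\w\rangle|\le2\gamma$ for $j\ge t$. Piece $t$ is then at least $4\gamma(k-t)+2\gamma>0$, and every later piece is at most this number. The claim follows.

Now run the procedure with its $t$-th query answered by $\mathcal MW^t$. In this auxiliary run, the $t$-th query point $\y_t$ depends only on $\ba_1,\dots,\ba_{t-1}$. If $\|\y_t\|<B'$, then at most $B'^2/\gamma^2$ of its coordinates exceed $\gamma$ in absolute value. Each of these is selected by one of $\ba_t,\dots,\ba_k$ with conditional probability at most $1/N$. So every $\y_t$ is $t$-good with probability at least $1-kB'^2/(\gamma^2N)\ge0.99$. On this event, induction on $t$ shows that the runs on $H_0$ and on $H_1$ both coincide with the auxiliary run.
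\end{proof}

For $u>0$, let $\psi_u(t)$ equal $0$ for $t\le0$, $t^2/(2u)$ for $0\le t\le u$, and $t-u/2$ for $t\ge u$.

\begin{lemma}\label{lem:huber}
If $w$ is convex and $1$-smooth and $w\ge-2u$, then $\psi_u\circ w$ is convex and $7$-smooth.
\end{lemma}

\begin{proof}
Convexity holds because $\psi_u$ is convex and nondecreasing. The gradient $\psi_u'(w)\nabla w$ is locally Lipschitz. The function $\psi_u'$ takes values in $[0,1]$, is $(1/u)$-Lipschitz, and is constant on $[u,\infty)$. At points with $w\le u$ we have $\|\nabla w\|^2\le2(w-\inf w)\le6u$. So along any line traversed at unit speed, the derivative of the gradient has norm at most $1+6$ almost everywhere.
\end{proof}

\section{PROOF OF THE MAIN THEOREMS}
\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:any}}
\begin{proof}
We first allow any $\lambda_0\le\beta/\epsilon_f$. By Remark~\ref{rem:dom} and Lemma~\ref{lem:sg}, for $i<m$ we have $\|\bxi_i\|\le3\sigma_i\Rb$ and $\|\z_i\|\le3\Rb$. Since $\sigma_i\le\beta$ and $\sigma_i^2=\beta\epsilon_f\lambda_i$, it follows that $d\le18\beta\Rb^2$. Lemma~\ref{lem:interp} gives
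\begin{equation}\label{B1}
f(\hat\x)-p^*\le\epsilon_fR^2,\qquad g(\hat\x)\le g(\z_0)+36\beta\Rb^2 .
\end{equation}
Also $h_0(\z_0)-h_0(\x^*)\le\|\bxi_0\|(\|\z_0\|+R)\le12\beta\Rb^2$, that is,
\begin{equation}\label{B2}
g(\z_0)-g^*\le\lambda_0\big(p^*-f(\z_0)\big)+12\beta\Rb^2 .
\end{equation}

For $i<m$, the work on $h_i$, including the evaluation of $g(\z_i)$, is $\cO(\sigma_i^{-1/2}+(\lambda_i/\sigma_i)^{1/2})$. The first terms decrease geometrically with ratio $2^{-1/4}$. The second terms increase geometrically with ratio $2^{1/4}$, and they are at most $\epsilon_f^{-1/2}$ because $\lambda_i\le\beta/\epsilon_f$. The work on $h_m$ is $\cO(\beta^{-1/2}+\epsilon_f^{-1/2})$, and $\beta\ge\sigma_0$. The total is therefore
\begin{equation}\label{B3}
\cO\big(\sigma_0^{-1/2}+\epsilon_f^{-1/2}\big)=\cO\big((\beta\epsilon_f\lambda_0)^{-1/4}+\epsilon_f^{-1/2}\big).
\end{equation}
The theorem follows on taking $\lambda_0=\beta$ and using $p^*-f(\z_0)\le\Delta$. In the smooth case we also use $\Delta\le2\Rb^2$.

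For the corollary, run the algorithm for $K=1,2,4,\dots$ with $\epsilon_f=K^{-a}$ and $\lambda_0=\beta=K^{-(2-a/2)}$, and report the output of the last completed run. Each run costs $\cO(K+K^{a/2})=\cO(K)$. So after $k$ operations the last completed run has $K=\Omega(k)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair}}
\begin{proof}
Let $K=\max\{k,\lceil\sqrt{2r\rho}\,\rceil\}$, $u=r\rho/K^2$ and $u'=1/K^2$, so that $u'\le u\le1/2$. Take independent pairs $(H_0,H_1)$ and $(H_0',H_1')$ from Lemma~\ref{lem:chain}, with parameters $(K,r,u)$ and $(K,1,u')$. Denote their minimizers from that lemma by $\y_i$ and $\y_i'$. Then
\[
\|\y_0\|=r,\qquad\|\y_1\|=r+8\rho\le9\rho,\qquad\|\y_0'\|=1,\qquad\|\y_1'\|=9,\qquad H_0(\mathbf 0)\le u/8 .
\]
For $\x=(s,\y,\y')$ and $i\in\{0,1\}$, define
\[
G_i(\x)=\frac1{14}\Big[\psi_u\big(us^2+H_i(\y)-u/8\big)+\psi_{u'}\big(u's^2+H_i'(\y')\big)\Big].
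\]
Both functions are nonnegative, and they are convex and $1$-smooth by Lemma~\ref{lem:huber}. Write $\hat s$ for the first coordinate of the output.

\emph{The near instance $g=G_0$.} This function vanishes at $(0,\mathbf 0,\y_0')$, and its second term is positive whenever $s\ne0$. So $g^*=0$, this point solves (\ref{P}), and $R\le1$. Any point $(s,\y,\y')$ is dominated by $(\bar s,\y_0,\y_0')$, where $\bar s$ is the projection of $s$ onto $[0,1]$. By Remark~\ref{rem:dom}, $\Rb\le\sqrt{r^2+2}\le2r$. Thus (a) applies. Moreover,
\begin{equation}\label{near}
s\ge\tfrac12\quad\Longrightarrow\quad G_0(\x)\ge\tfrac1{14}\psi_u(u/8)=u/1792 .
\end{equation}

\emph{The far instance $g=G_1$.} Both $G_1$ and $f$ vanish at $(1,\y_1,\y_1')$, so this point dominates all others. Hence $g^*=p^*=0$ and $\Rb\le\sqrt{82+81\rho^2}\le13\rho$. Thus (b) applies, and it gives $\hat s\ge1/2$ with probability at least $2/3$.

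\emph{Comparison.} Run the method on $G_0$ and on $G_1$ with the same random seed. A query to $G_i$ can be answered from one query to $H_i$ and one to $H_i'$, by a formula that does not depend on $i$. Condition on the seed and on the second pair. By Lemma~\ref{lem:chain}(iii), replacing $H_0$ by $H_1$ changes the output with probability at most $0.01$. In the same way, then replacing $H_0'$ by $H_1'$ changes it with probability at most $0.01$. So the two outputs differ with probability at most $0.02$.

If $\eta<u/1792$, then (a) and (\ref{near}) give $\hat s<1/2$ on $G_0$ with probability at least $2/3$. The outputs would then differ with probability at least $1/3$, a contradiction. Hence $\eta\ge r\rho/(1792K^2)$. Finally, $K>k$ would imply $K^2\le8r\rho$, and so $\eta\ge1/14336>5\cdot10^{-5}$. Therefore $K=k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let the method make at most $k$ queries. Apply Proposition~\ref{prop:pair} with $\theta=r=1$, $\eta=4\epsilon_g$ and $\rho=(1352\,\epsilon_f)^{-1/2}\ge1$. Since $\epsilon_f(13\rho)^2=1/8$, the guarantee (\ref{goal}) implies both (a) and (b). Hence $k^2\ge\rho/(7168\,\epsilon_g)$, which gives the first term.

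For the second term, take $g=0$ and $f=H_1$ from Lemma~\ref{lem:chain} with parameters $(k+1,\,1,\,(k+1)^{-2})$. Then $\Rb\le9$ and $p^*=-(k+1)^{-2}$. Regard the output as one more query. With probability at least $0.99$ we have $f(\hat\x)=H_0(\hat\x)\ge0$. Since (\ref{goal}) holds with probability at least $2/3$, we get $(k+1)^{-2}\le81\epsilon_f$. Thus $k=\Omega(\epsilon_f^{-1/2})$.
\end{proof}

The last instance has $R_e\le9$, $\hat R\le9$ and a constant value function $v$. It therefore also gives the term $\epsilon_f^{-1/2}$ in Theorem~\ref{thm:slope}. For Theorem~\ref{thm:power}, use the parameters $(k+1,\,1/9,\,(9(k+1))^{-2})$ instead. Then $\hat R=1$, and the same argument gives $(9(k+1))^{-2}\le\epsilon_f$.

\subsection{Proof of Proposition \ref{prop:fixed}}
\begin{proof}
Let $u=35\epsilon_g$ and $f=\frac12(s-1)^2$. The one-dimensional instance with $g(s)=us^2/7$ has $\Rb=1$. So (\ref{goal}) forces $\hat s^2\le1/5$, and in particular $\hat s<1/2$.

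Take $(H_0,H_1)$ from Lemma~\ref{lem:chain} with parameters $(k,\,k\sqrt u,\,2u)$. Then $H_1$ has minimum $-2u$ at a point $\y_1$ of norm $17k\sqrt u$. Run the method with the separable lower-level objective $\tilde G(s,\y)=(us^2+H_1(\y))/7$. Because the coefficients are preset, the $s$-coordinates of the iterates are those of the one-dimensional run. The $\y$-coordinates are generated by a deterministic procedure that queries $H_1$ at most $k$ times. By Lemma~\ref{lem:chain}(iii), we can fix a realization for which $H_1=H_0\ge0$ at all these queries.

Now let $G(s,\y)=\psi_u(us^2+H_1(\y)+u)/7$, which is convex and $1$-smooth by Lemma~\ref{lem:huber}. At each query of the above run, the argument of $\psi_u$ is at least $u$, so $\nabla G=\nabla\tilde G$. The run on $G$ is therefore the same, and it ends with $f(\hat\x)>1/8$. But $f$ and $G$ both vanish at $(1,\y_1)$, so $p^*=0$ and $\Rb^2\le1+289k^2u$. By (\ref{goal}), $1/8<\epsilon_f(1+10115\,k^2\epsilon_g)$, and the claim follows.
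\end{proof}

\subsection{Proof of Theorem \ref{thm:end}}
\begin{proof}
Let $\lambda=\epsilon_g/4$ and $\hat\x={\rm APG}(g+\lambda f,\mathbf 0,\lceil4(\epsilon_f\epsilon_g)^{-1/2}\rceil)$. By (\ref{fista}),
\[
\big(g(\hat\x)-g^*\big)+\lambda\big(f(\hat\x)-p^*\big)\le\lambda\epsilon_fR^2 .
\]
Hence $f(\hat\x)-p^*\le\epsilon_fR^2$. Since $\Delta\le2R_e^2$, we also get $g(\hat\x)-g^*\le\lambda(\Delta+\epsilon_fR^2)\le\epsilon_gR_e^2$.

For the lower bound, apply Proposition~\ref{prop:pair} with $\theta=1$, $\eta=\epsilon_g$ and $r=\rho=(1352\,\epsilon_f)^{-1/2}$. The instances in (a) have $R_e=1$, and those in (b) have $R_e\le13\rho$. So both hypotheses hold, and $k^2\ge\rho^2/(1792\,\epsilon_g)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}
\begin{proof}
Let $q=\nu/(\nu-1)\in(1,2]$. Run Algorithm~\ref{alg} with $\lambda_0=\beta=\epsilon_g/50$, and in (\ref{sigma}) use
\[
\sigma_i=\beta^{1-1/\nu}(\epsilon_f\lambda_i)^{1/\nu}\le\beta,\qquad
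d_i=\|\bxi_i\|\,\|\z_i\|+\|\bxi_i\|^q(\epsilon_f\lambda_i)^{1-q}.
\]
By distinguishing whether or not $\|\bxi_i\|\le\epsilon_f\lambda_iR^{\nu-1}$, we see that
\[
\|\bxi_i\|R\le\epsilon_f\lambda_iR^\nu+\|\bxi_i\|^q(\epsilon_f\lambda_i)^{1-q}.
\]
Since $\max\{R^2,R^\nu\}\le\hat R^\nu$, inequality (\ref{cert}) holds with $E=\epsilon_f\hat R^\nu$. Next, $\sigma_i^q=\beta(\epsilon_f\lambda_i)^{q-1}$ gives $d\le9\beta\Rb^2+\beta(3\Rb)^q\le18\beta\hat R^2$. Inequality (\ref{B2}) is unchanged. Lemma~\ref{lem:interp} now gives $f(\hat\x)-p^*\le\epsilon_f\hat R^\nu$ and $g(\hat\x)-g^*\le50\beta\hat R^2$.

The terms $\sigma_i^{-1/2}$ decrease with ratio $2^{-1/(2\nu)}$, so their sum is $\cO(\nu\sigma_0^{-1/2})$, where $\sigma_0=\beta\epsilon_f^{1/\nu}$. The terms $(\lambda_i/\sigma_i)^{1/2}$ increase with ratio at least $2^{1/4}$ and are at most $\epsilon_f^{-1/2}$ for $i<m$. The work on $h_m$ is as before. This proves the upper bound.

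For the first term of the lower bound, apply Proposition~\ref{prop:pair} with $\theta=r=1$, $\eta=4\epsilon_g$ and $\rho=(8\epsilon_f)^{-1/\nu}/13\ge1$. Since $\epsilon_f(13\rho)^\nu=1/8$, both hypotheses hold, and $k^2\ge\rho/(7168\,\epsilon_g)$. The second term was obtained after the proof of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:log}}
\begin{proof}
(i) If the method achieved both guarantees, Proposition~\ref{prop:pair} with $\theta=r=1$, $\eta=\omega/k^2$ and $\rho=1800\,\omega$ would give $k^2\ge1800k^2/1792$, which is false.

(ii) Suppose that such a method halts within $k$ queries whenever $\Rb\le2$. Modify it so that it returns the first coordinate vector instead of making a $(k+1)$-th query. The function $f$ of Proposition~\ref{prop:pair} vanishes at that vector. So the modified method satisfies (a) and (b) with $\theta=r=1$, $\eta=10^{-5}$ and every $\rho\ge1$. Letting $\rho\to\infty$ gives a contradiction.
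\end{proof}

\subsection{Proof of Theorem \ref{thm:slope}}
\begin{proof}
Run Algorithm~\ref{alg} with $\beta=\epsilon_g/100$ and $\lambda_0=1/(4\Lambda)\le\beta/\epsilon_f$. Put $t=g(\z_0)-g^*$ and $\tau=\epsilon_g\Rb^2$. The function $v$ is convex and nonincreasing, and it is constant if $\Rb=0$. Assumption~\ref{as2} therefore gives
\[
p^*-f(\z_0)\le v(0)-v(t)\le\Lambda\max\{t,\tau\}.
\]
By (\ref{B2}), $t\le\frac14\max\{t,\tau\}+0.12\,\tau$, so $t\le0.37\,\tau$. Now (\ref{B1}) yields (\ref{goal}), and (\ref{B3}) is the stated cost.

For the lower bound, apply Proposition~\ref{prop:pair} with $\theta=\Lambda\epsilon_g/2\le1$, $r=1$, $\eta=4\epsilon_g$ and $\rho=(\theta/(1352\,\epsilon_f))^{1/2}\ge1$. The instances in (a) have $\Delta\le2\theta=\Lambda\epsilon_g$, and they have $\Rb\ge1$ because every minimizer of $f$ has norm at least $1$. The instances in (b) have $\Delta=0$. So all of them satisfy Assumption~\ref{as2}. Since $\epsilon_f(13\rho)^2=\theta/8$, both hypotheses hold, and
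\[
k^2\ge\frac{\rho}{7168\,\epsilon_g}=\Omega\Big(\sqrt{\Lambda/(\epsilon_f\epsilon_g)}\Big).
\]
The term $\epsilon_f^{-1/2}$ was obtained after the proof of Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
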